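# Adaptation under probabilistic error without counting convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear functionals are estimated from Gaussian observations, with accuracy measured by probabilistic error. The general adaptation theory for this loss requires finitely many convex parameter spaces, and its bounds deteriorate with their number. We show that this number can be replaced by a Helly-type index of the set of differences of parameters. An adaptive estimator is constructed for every countable nested collection of spaces with finite indices, whether or not they are finite unions of convex sets. For a single space of index at most $h$, the constants in the bound are exactly optimal in the worst case over such spaces, for every $h$ and every tolerance level below $1/2$. A convex constraint involving $p$ integer variables has index at most $4^p$, whatever their range. In a model with almost half of the observations corrupted, the index is exponentially smaller than the number of convex sets and the bound is asymptotically attained.

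## 1. Introduction

An estimator is adaptive if, on each member of a collection of parameter spaces, it does nearly as well as the best estimator designed for that member. For a linear functional $T$ and Gaussian noise of level $n^{-1/2}$, the usual yardstick is the modulus of continuity of Donoho and Liu [10],
$$\omega(\varepsilon,G)=\sup\{Tg-Tf:\ \|g-f\|\le\varepsilon,\ f,g\in G\}.$$

What can be achieved depends on the loss. Under mean squared error, adaptation usually carries a penalty [20, 6]. This paper concerns probabilistic error. For a tolerance level $0<\alpha<1/2$, put
$$r(\hat T,G,\alpha)=\inf\Big\{d:\ \sup_{f\in G}P_f(|\hat T-Tf|\ge d)\le\alpha\Big\},\qquad r(G,\alpha)=\inf_{\hat T}r(\hat T,G,\alpha).$$
Write $\Phi$ for the standard normal distribution function, $\bar\Phi=1-\Phi$, and $z_a=\bar\Phi^{-1}(a)$. Let $F_1,\dots,F_k$ be convex sets that intersect pairwise, and let $G_j=\bigcup_{i\le j}F_i$. Cai and Low [7, Theorem 2] constructed one estimator with
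$$r(\hat T,G_j,\alpha)\le\frac{13}{2}\,\omega\Big(\frac{z_{\alpha/2k}}{\sqrt n},G_j\Big),\qquad j=1,\dots,k. \tag{1}$$
Juditsky and Nemirovski [16, 18] later removed the intersection assumption and treated other observation schemes. Their results also start from a finite list of convex sets and pay for its length.

The modulus depends on $G$ only through the differences $g-f$. We show that nonconvexity, too, can be measured on these differences. Roughly, a set has index at most $h$ if any $h+1$ of its points have a nontrivial convex combination in the set. Let $G_1\subset G_2\subset\cdots$ be arbitrary parameter spaces such that $G_j-G_j$ has index at most $h_j<\infty$. Theorem 2 gives one estimator with
$$r(\hat T,G_j,\alpha)\le\omega\Big(2\sqrt{\tfrac2n\log\tfrac{j(j+1)h_j}{\alpha}},\ G_j\Big)\qquad\text{for all } j. \tag{2}$$
The theorem also yields (1) with $13/2$ replaced by $2$. That is a minor point, since constants of this size follow from the method of [16]. The substantial gains are the following.

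* No finite cover by convex sets is needed. A convex constraint with $p$ unbounded integer variables costs $\sqrt p$ inside the modulus, and this order is optimal (Section 4.1).
* Even for pairwise intersecting convex sets, the index can be exponentially smaller than $k$. The rate of convergence in (1) then improves (Section 4.2).
* For a single space, the best bound in terms of the modulus and the index is determined exactly, with no asymptotics (Theorem 1).

The geometric ideas come from integer optimization. Doignon [8] found the Helly number of $\mathbb Z^p$, and Hoffman [14] related Helly numbers to empty polytopes. In finite dimensions, Helly numbers bound the number of half-spaces needed to separate a convex set from a nonconvex one, or to certify a minimum [1, 2, 4]. Lemma 2 is a Hilbert space statement of this kind, proved here for an index that does not grow with the dimension. The parity argument for integer constraints is the midpoint lemma of [21]. Our contribution is to bring these ideas to the estimation problem and to show that the resulting bound is sharp.

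## 2. Minimax theory

Let $V$ be a real vector space, $T$ a linear functional on $V$, and $A$ a linear map from $V$ to a separable Hilbert space $\mathcal H$. We observe
$$Y(u)=\langle u,Af\rangle+n^{-1/2}Z(u),\qquad u\in\mathcal H, \tag{3}$$
where $Z$ is centered Gaussian with $EZ(u)Z(v)=\langle u,v\rangle$. In the modulus, $\|f\|$ means $\|Af\|$. The white noise and sequence models of [7] have $A=I$. All parameter spaces are nonempty.

Two parameters at distance less than $2z_\alpha/\sqrt n$ cannot be tested with both errors at most $\alpha$. This gives the standard lower bound ([9], [7, Theorem 1]), valid for every $G$:
$$r(G,\alpha)\ge\tfrac12\,\omega(\varepsilon,G)\qquad\text{for all }\varepsilon<2z_\alpha/\sqrt n. \tag{4}$$
For convex spaces, Donoho [9] obtained the upper bound $\frac12\omega(2z_{\alpha/2}/\sqrt n,G)$. To go beyond convexity we use the following notion.

**Definition.** The *index* $h(D)$ of a subset $D$ of a vector space is the least integer $h\ge0$ for which there is an $\eta>0$ with this property: any $x_0,\dots,x_h\in D$ have a convex combination that lies in $D$ and has all weights at most $1-\eta$. If there is no such integer, $h(D)=\infty$. For parameter spaces $F$ and $G$, put
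$$h(F,G)=h\big(\{g-f:\ f\in F,\ g\in G,\ Tg>Tf\}\big).$$

Only the empty set has index zero. If the property holds for $h$, it holds for all larger integers, since weights may vanish.

**Lemma 1.**

(a) *A set that is closed under midpoints has index at most $1$. Every subset of $\mathbb R$ has index at most $2$. Moreover $h(\mathbb Z^p)=2^p$.*

(b) $h(D\cup D')\le h(D)+h(D')$.

(c) *The index does not increase under affine images, affine preimages, intersection with a convex set, or closure in a normed space.*

(d) *If among any $m+1$ points of $G$ some two have their midpoint in $G$, then $h(G-G)<4^m$.*

Thus $h(F,G)\le h(G-F)$, and $h(F,G)\le1$ when $F$ and $G$ are convex. A union $G$ of $k$ convex sets has $h(G,G)\le k^2$. Part (d) gives a finite index with no decomposition into convex sets.

For an integer $h\ge1$, define $t(h,\alpha)$ by
$$\{2\Phi(t(h,\alpha))-1\}^h=1-\alpha.$$
Then $t(1,\alpha)=z_{\alpha/2}$ and $t(h,\alpha)\le z_{\alpha/2h}\le\sqrt{2\log(h/\alpha)}$.

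**Theorem 1.** *Let $h\ge1$, $0<\alpha<1/2$ and $n>0$.*

(i) *Every parameter space with $h(G,G)\le h$ satisfies*
$$r(G,\alpha)\le\frac12\,\omega\Big(\frac{2t(h,\alpha)}{\sqrt n},G\Big). \tag{5}$$

(ii) *For every $0<t<t(h,\alpha)$ there are a linear functional and a set $G\subset\mathbb R^h$, observed with $A=I$, such that $h(G,G)\le h$ and*
$$\omega(2t/\sqrt n,G)=0<r(G,\alpha).$$

By (ii), the number $t(h,\alpha)$ cannot be lowered, however large a constant is placed in front of the modulus. The factor $1/2$ cannot be lowered either. Indeed, if $Av=0$ and $Tv=1$, the segment $[0,v]$ has modulus $1$ and $r([0,v],\alpha)=1/2$. For $h=1$, (5) is Donoho's bound.

## 3. Adaptation

### 3.1. Adaptation over convex parameter spaces

Cai and Low [7] prove (1) by testing each convex space against the later ones, following the scheme of Lepski [20]. Their tests use the linear estimators for pairs of convex sets from [5]. Juditsky and Nemirovski treat nested convex compact sets in [15], and adaptation over finite unions in [18]. For a union $G$ of $k$ convex compact sets, their bound in [16] amounts in the Gaussian case to
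$$\tfrac12\,\omega\big(2\sqrt{2\log(2k/\alpha)/n},\,G\big).$$
For testing, Goldenshluger, Juditsky and Nemirovski [12] refine the union bound by using the spectral norm of the matrix of pairwise errors.

These constructions attach a separate statistic or test to each pair of convex sets. We shall instead let one linear statistic serve many pairs, possibly infinitely many.

### 3.2. Adaptation over parameter spaces of finite index

The following lemma supplies the statistics.

**Lemma 2.** *Let $D\subset\mathcal H$ have finite index, and suppose that $\|x\|\ge d>0$ on $D$. There is a set $U$ of at most $h(D)$ unit vectors such that every $x\in D$ satisfies $\langle u,x\rangle\ge d$ for some $u\in U$.*

Let $F_1,F_2,\dots$ be a finite or countable collection of arbitrary parameter spaces, and let $G_j=\bigcup_{i\le j}F_i$. Given numbers $t_j>0$, put
$$\tau_j=t_j/\sqrt n,\qquad r_j=\omega(2\tau_j,G_j).$$
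Write $i\vee j=\max(i,j)$. The estimator uses finite sets $U_{ij}$ of unit vectors with the following property:
$$f\in F_i,\ g\in F_j,\ Tg-Tf>r_{i\vee j}\ \Longrightarrow\ \langle u,A(g-f)\rangle\ge2\tau_{i\vee j}\ \text{ for some }u\in U_{ij}. \tag{6}$$
It is constructed in three steps.

1. For every ordered pair $(i,j)$, compute
$$L_{ij}=\inf\{Tf:\ f\in F_i,\ Y(u)-\langle u,Af\rangle<\tau_{i\vee j}\text{ for all }u\in U_{ij}\},$$
$$R_{ij}=\sup\{Tg:\ g\in F_j,\ \langle u,Ag\rangle-Y(u)<\tau_{i\vee j}\text{ for all }u\in U_{ij}\},$$
with $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$.
2. Form the intervals $I_i=\{a\in\mathbb R:\ L_{ij}\le a\le R_{ji}\text{ for all }j\}$.
3. Let $\hat T$ be the midpoint of the first nonempty interval. If all are empty, or the first nonempty one is unbounded, let $\hat T=0$.

Step 1 is in the spirit of the polyhedral estimates of [17]. Steps 2 and 3 are a form of the rule of intersecting confidence intervals [20, 13].

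**Theorem 2.** *Let $0<\alpha<1/2$. Suppose that one of the following conditions holds.*

(a) *There are integers $h_j\ge h(G_j,G_j)$ with*
$$\prod_j\{2\Phi(t_j)-1\}^{h_j}\ge1-\alpha.$$

(b) *The $t_j$ are nondecreasing and, for every $i$,*
$$\sum_j\{h(F_i,F_j)+h(F_j,F_i)\}\,\bar\Phi(t_{i\vee j})\le\alpha.$$

*Then the sets $U_{ij}$ can be chosen so that, for every $j$,*
$$\sup_{f\in G_j}P_f\Big(|\hat T-Tf|>\omega\Big(\frac{2t_j}{\sqrt n},G_j\Big)\Big)\le\alpha,$$
*and hence $r(\hat T,G_j,\alpha)\le\omega(2t_j/\sqrt n,G_j)$. For $j=1$ the modulus may be multiplied by $1/2$.*

**Remark.** For $j\ge2$ the leading constant $1$ is needed. Take $G_1=\{0\}$ and $G_2=[0,v]$, with $Av=0$ and $Tv=1$. Then $r(\hat T,G_1,\alpha)=0$ forces $r(\hat T,G_2,\alpha)\ge1$. We do not claim that the division of $\alpha$ among several spaces is optimal, nor that the sets $U_{ij}$ can be computed efficiently.

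Condition (b) recovers and extends (1).

**Corollary 1.** *If $F_1,\dots,F_k$ are convex, there is an estimator with*
$$r(\hat T,G_j,\alpha)\le\omega(2z_{\alpha/2k}/\sqrt n,G_j),\qquad j=1,\dots,k.$$
*If the sets intersect pairwise, the right side is at most $2\,\omega(z_{\alpha/2k}/\sqrt n,G_j)$.*

Condition (a) gives (2), which can be compared directly with the minimax benchmark. A subscript on $r$ denotes the value of $n$ in (3).

**Corollary 2.** *Let $G_1\subset G_2\subset\cdots$ satisfy $h(G_j,G_j)\le h_j$ for integers $h_j\ge1$. Put*
$$s_j=\sqrt{2\log\{j(j+1)h_j/\alpha\}}.$$
*There is one estimator that satisfies (2) and*
$$r_n(\hat T,G_j,\alpha)\le2\,r_{nz_\alpha^2/s_j^2}(G_j,\alpha)\qquad\text{for all }j.$$
*If $G_j-G_j$ is star-shaped about $0$, then also $r_n(\hat T,G_j,\alpha)\le2(s_j/z_\alpha)\,r_n(G_j,\alpha)$.*

So, for fixed spaces of finite index, adaptation costs at most a factor $2$ in error and a factor in sample size that is free of $n$. The factor for $G_j$ does not depend on how many spaces follow it.

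## 4. Examples

In the first example the number of convex sets may be infinite. In the second it is finite but exponentially larger than the index.

### 4.1. Integer constraints

For a convex set $K\subset V\times\mathbb R^p$ and a set $S\subset\mathbb R^p$, let
$$G(K,S)=\{f:\ (f,z)\in K\text{ for some }z\in S\}.$$
The choice $S=\mathbb Z^p$ gives a mixed-integer convex constraint. This covers every union of $2^p$ convex sets. It also covers a smooth function plus unknown integer multiples of $p$ known functions, as in models with phase ambiguities.

The set $G(K',S)-G(K,S)$ is obtained from $S\times S$ by a linear preimage, an intersection with $K\times K'$, and a linear image. By Lemma 1,
$$h\big(G(K,S),G(K',S)\big)\le h(S\times S), \tag{7}$$
and the right side is $4^p$ for $S=\mathbb Z^p$.

Now let $F_i=G(K_i,\mathbb Z^p)$ for any sequence of convex sets $K_i$. Then $h(G_j,G_j)\le j^24^p$, and Corollary 2 gives one estimator with
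$$r(\hat T,G_j,\alpha)\le\omega\Big(2\sqrt{\tfrac2n\Big\{p\log4+\log\tfrac{j^3(j+1)}{\alpha}\Big\}},\ G_j\Big)\qquad\text{for all }j.$$
If each integer variable takes $R$ values, counting the convex sections puts a term of order $\sqrt{p\log R/n}$ inside the modulus. If the variables are unbounded, counting gives no bound.

A single additive nuisance parameter need not be an integer. If $F$ is convex, $\psi\in V$ and $S\subset\mathbb R$ is arbitrary, then $G=F+S\psi$ has $h(G,G)\le h(S-S)\le2$.

The next theorem is a converse.

**Theorem 3.** *For $0<\alpha<1/2$ there is an $m_0(\alpha)$ with the following property. Let $S\subset\mathbb R^p$ satisfy $h(S)\ge m\ge m_0(\alpha)$, with $m$ an integer. For all $n>0$ and $C>0$ there are a convex set $K\subset\mathbb R^m\times\mathbb R^p$ and a linear functional such that $G=G(K,S)$, observed with $A=I$, satisfies*
$$r(G,\alpha)>C\,\omega\big(\sqrt{\log m/n},\,G\big).$$

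Taking $m=2^p$ shows that the order $\sqrt p$ is optimal for integer constraints. For general $S$, consider bounds $r(G,\alpha)\le C\omega(c/\sqrt n,G)$ holding uniformly over $V$, $K$ and $T$. Finiteness of $h(S)$ is necessary for such a bound, and finiteness of $h(S\times S)$ is sufficient. We do not know whether the first condition already suffices.

### 4.2. Corrupted channels

Start from a model (3) with space $V_0$, map $A_0$ and functional $T_0$. Suppose that $N=2s+1$ independent channels are available, and that channel $l$ observes $g_l\in V_0$ according to this model. A majority of the channels carry the same signal $g$, while the others carry arbitrary signals. For $F\subset V_0$, the parameter space is
$$\mathcal C_N(F)=\{(g,g_1,\dots,g_N):\ g\in F,\ g_l=g\text{ for at least }s+1\text{ values of }l\}.$$
The functional to be estimated is $T_0g$.

If $F$ is convex, $\mathcal C_N(F)$ is a union of $k=\binom N{s+1}$ convex sets with a common point. A bound of the form (1) then has $z_{\alpha/2k}\asymp\sqrt N$. The differences are much simpler:
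$$\mathcal C_N(F')-\mathcal C_N(F)=\bigcup_{l=1}^N\{(x,x_1,\dots,x_N):\ x\in F'-F,\ x_l=x\}. \tag{8}$$
The left side is contained in the right because two majorities share a channel. For the converse, take majorities that share only channel $l$. In each other channel one of the two signals is then unrestricted.

By (8), $h(\mathcal C_N(F),\mathcal C_N(F'))\le N$ for convex $F$ and $F'$. Also $\omega(\varepsilon,\mathcal C_N(F))=\omega(\varepsilon,F)$ for every $F$, since the $x_i$ with $i\ne l$ may be set to zero.

**Theorem 4.** *Let $0<\alpha<1/2$ and $0<\delta<1$. There is an $N_0(\alpha,\delta)$ such that, for all odd $N\ge N_0$, every single-channel model, every convex $F$ and every $n$,*
$$\frac{1-\delta}2\,\omega\Big(2\sqrt{\frac{2\log N}n},F\Big)\le r(\mathcal C_N(F),\alpha)\le\frac12\,\omega\Big(2\sqrt{\frac{2\log N}n},F\Big).$$

Thus (5) is asymptotically attained, constant included, for every convex $F$ and every functional. For a scalar mean, the order $\sqrt{\log N}$ is already known; see Kotekal and Gao [19].

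For adaptation, take the white noise model with $T_0g=g(0)$ and Lipschitz classes $F(\beta_i,M)$, where $\beta_1>\dots>\beta_J$ are fixed. The union of the first $j$ classes has modulus of order $\varepsilon^{2\beta_j/(2\beta_j+1)}$ [7, Section 4.1]. Apply Theorem 2(b) to $F_i=\mathcal C_N(F(\beta_i,M))$ with all $t_i=z_{\alpha/2JN}$. As $N\to\infty$ with $\log N=o(n)$, one estimator attains the rate
$$(\log N/n)^{\beta_j/(2\beta_j+1)}$$
over every $G_j$, and this rate is optimal by Theorem 4. Counting convex sets gives only $(N/n)^{\beta_j/(2\beta_j+1)}$, for $N=o(n)$.

## 5. Proofs

**Proof of Lemma 1.** (a) For a midpoint-closed set, use the weights $1/2,1/2$. For real numbers $x_0\le x_1\le x_2$, write $x_1=\lambda x_0+(1-\lambda)x_2$ and average this representation with $x_1$ itself. All weights are then at most $1/2$.

Among $2^p+1$ points of $\mathbb Z^p$, two agree modulo $2$, so their midpoint is in $\mathbb Z^p$. On the other hand, no nontrivial convex combination of the $2^p$ points of $\{0,1\}^p$ is an integer point.

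(b) Among $h(D)+h(D')+1$ points of the union, either $h(D)+1$ lie in $D$ or $h(D')+1$ lie in $D'$.

(c) Convex combinations commute with affine maps and preserve convex sets. For the closure, approximate the given points from $D$ and pass to a subsequence along which the weights converge.

(d) Take $4^m$ differences $g_i-f_i$. Color the pair $\{i,j\}$ red if $(f_i+f_j)/2\notin G$, and blue otherwise. There is no red clique of size $m+1$. The Ramsey bound $R(m+1,m+1)\le\binom{2m}m\le4^m$ of [11] therefore gives a blue clique of that size. Some pair in this clique has $(g_i+g_j)/2\in G$. The corresponding two differences have their midpoint in $G-G$. ∎

**Proof of Lemma 2.** By Lemma 1(c) we may assume that $D$ is closed. We may also assume that it is nonempty. Put $h=h(D)$.

We first cover a finite set $X\subset D$. Nearest points are selected successively, as in the search for dominating points in rare-event simulation [3]. Here the search is confined to a shrinking polytope so that the minima are attained.

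Set $X_1=X$. As long as $X_l$ is nonempty, define
$$Q_l=\operatorname{conv}(X_l\cup\{x_1,\dots,x_{l-1}\}),\qquad E_l=(D\cap Q_l)\setminus\{x_1,\dots,x_{l-1}\}.$$
Let $x_l$ be a point of least norm in $E_l$, and put
$$X_{l+1}=\{x\in X_l:\ \langle x_l,x-x_l\rangle<0\}.$$

To see that $x_l$ exists, we show by induction that $E_l$ is compact and contains $X_l$. This is clear for $l=1$. Suppose that it holds up to step $l$. Since $x_l\in Q_l$, we have $Q_{l+1}\subset Q_l$, and so
$$E_{l+1}=(E_l\cap Q_{l+1})\setminus\{x_l\}\supset X_{l+1}.$$
Since the sets $E_i$ decrease, $x_1,\dots,x_l$ are distinct and have nondecreasing norms. For $i<l$ it follows that
$$2\langle x_l,x_i-x_l\rangle=\|x_i\|^2-\|x_l\|^2-\|x_i-x_l\|^2<0.$$
Thus each of the finitely many generators $y\ne x_l$ of $Q_{l+1}$ satisfies $\langle x_l,y-x_l\rangle<0$. Hence, for some $c_l>0$,
$$\langle x_l,y-x_l\rangle\le-c_l\|y-x_l\|\qquad\text{for all }y\in Q_{l+1}, \tag{9}$$
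because this inequality holds at the generators and defines a convex set.

For $y\in E_{l+1}\subset E_l$, the minimality of $x_l$ and (9) give
$$0\le\|y\|^2-\|x_l\|^2\le\|y-x_l\|\,(\|y-x_l\|-2c_l).$$
So $\|y-x_l\|\ge2c_l$. Thus $E_{l+1}$ is obtained from a compact set by removing an isolated point, and it is compact.

Next suppose that the procedure produces $x_{h+1}$. By the definition of the index, there is a convex combination $w=\sum_{i\le h+1}\lambda_ix_i\in D$ with every $\lambda_i<1$. It lies in $Q_{h+1}$. Since the $x_i$ are distinct, strict convexity of the squared norm gives $\|w\|<\|x_{h+1}\|$. Therefore $w\notin E_{h+1}$, which means that $w=x_i$ for some $i\le h$. All of $x_1,\dots,x_{h+1}$ lie in $Q_{i+1}$. Since $\lambda_i<1$, (9) yields
$$0=\langle x_i,w-x_i\rangle=\sum_{j\ne i}\lambda_j\langle x_i,x_j-x_i\rangle<0,$$
a contradiction.

The procedure therefore stops after at most $h$ steps. Every $x\in X$ is removed at some step $l$, and then $\langle x_l/\|x_l\|,x\rangle\ge\|x_l\|\ge d$.

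Finally, let $B$ be the closed unit ball of $\mathcal H$. For $x\in D$, the set
$$\{(u_1,\dots,u_h)\in B^h:\ \max_l\langle u_l,x\rangle\ge d\}$$
is weakly closed. We have shown that any finitely many of these sets intersect. Since $B^h$ is weakly compact, they all have a common point. Discard its zero components and normalize the others. ∎

**Proof of Theorem 1.** Part (i) is Theorem 2(a) for a single space, with $t_1=t(h,\alpha)$. The proof of Theorem 2 below does not use Theorem 1.

For (ii), choose $t<s<t(h,\alpha)$, and then an integer $M\ge2$ so large that
$$\{1-2(1-1/M)\bar\Phi(s)\}^h<1-\alpha. \tag{10}$$
Let $Tx=\sum_{l=1}^hM^{l-1}x_l$ and $\Gamma=\{0,\dots,M-1\}^h$, and put
$$D=\bigcup_{l=1}^h\{x\in\mathbb Q^h:\ Tx\ge1,\ x_l\ge1\}.$$
Each of these $h$ sets is closed under midpoints, so $h(D)\le h$. The functional takes distinct integer values on $\Gamma$ and has positive coefficients. Hence every nonzero difference of points of $\Gamma$ lies in $D\cup(-D)$.

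We enlarge $\Gamma$ until its differences fill $D$. Enumerate $D$ as $w_1,w_2,\dots$. At step $m$, add the two points $b_me_1$ and $b_me_1+w_m$. Here the integer $b_m$ is so large that both new points exceed every earlier point by at least $1$, both in the first coordinate and in the value of $T$. The resulting set $G_0$ satisfies
$$\{x\in G_0-G_0:\ Tx>0\}=D.$$
Let $G=\Delta G_0$ with $\Delta=2s/\sqrt n$. Then $h(G,G)\le h$. Every element of $D$ has norm at least $1$, so $\omega(2t/\sqrt n,G)=0$.

If $r(G,\alpha)<\Delta/2$, then rounding a suitable estimator identifies each point of $\Delta\Gamma$ with probability at least $1-\alpha$. Under the uniform prior on $\Delta\Gamma$, the best identification rule rounds each coordinate to the nearest grid value. Its success probability is the left side of (10), a contradiction. Hence $r(G,\alpha)\ge\Delta/2$. ∎

**Proof of Theorem 2.** We first choose the sets $U_{ij}$. Put $l=i\vee j$ and
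$$D_{ij}=\{A(g-f):\ f\in F_i,\ g\in F_j,\ Tg-Tf>r_l\}.$$
Since $f,g\in G_l$, the definition of $r_l$ shows that every element of $D_{ij}$ has norm greater than $2\tau_l$. Since $r_l\ge0$, Lemma 1(c) gives $h(D_{ij})\le h(F_i,F_j)$. Under (b), Lemma 2 therefore provides sets satisfying (6) with $|U_{ij}|\le h(F_i,F_j)$.

Under (a), replace each $F_j$ by $G_j$, which leaves the unions unchanged. Lemma 2 provides a set $U_l$ for $D_{ll}$ with $|U_l|\le h_l$. As $D_{ij}\subset D_{ll}$, the sets $U_{ij}=U_{i\vee j}$ satisfy (6).

The estimator is measurable. Indeed, $\{L_{ij}<c\}$ and $\{R_{ij}>c\}$ are open conditions on the finitely many variables $Y(u)$, $u\in U_{ij}$.

Next we show that, whatever the data,
$$a\in I_i,\ b\in I_j\ \Longrightarrow\ |a-b|\le r_{i\vee j}. \tag{11}$$
We have $L_{ij}\le a$ and $b\le R_{ij}$, so the sets defining $L_{ij}$ and $R_{ij}$ are nonempty. Take $f$ in the first and $g$ in the second. Adding their constraints gives $\langle u,A(g-f)\rangle<2\tau_{i\vee j}$ for every $u\in U_{ij}$. By (6), $Tg-Tf\le r_{i\vee j}$. Hence $b-a\le R_{ij}-L_{ij}\le r_{i\vee j}$. Exchanging $i$ and $j$ proves (11).

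Now let the true parameter $f$ lie in $F_i$. Let $\mathcal E_i$ be the event that, for every $j$,
$$Z(u)<t_{i\vee j}\ \text{ for }u\in U_{ij},\qquad Z(u)>-t_{i\vee j}\ \text{ for }u\in U_{ji}.$$
On $\mathcal E_i$, the point $f$ satisfies the constraints defining each $L_{ij}$ and each $R_{ji}$. Thus $Tf\in I_i$, and the first nonempty interval has index at most $i$. By (11), all of its points are within $r_i$ of $Tf$. Therefore $|\hat T-Tf|\le r_i$ on $\mathcal E_i$; this is trivial if $r_i=\infty$. For $i=1$, (11) shows that $I_1$ has length at most $r_1$, so $|\hat T-Tf|\le r_1/2$.

Under (b), the union bound gives
$$P(\mathcal E_i^c)\le\sum_j(|U_{ij}|+|U_{ji}|)\,\bar\Phi(t_{i\vee j})\le\alpha.$$
Every $f\in G_j$ lies in some $F_i$ with $i\le j$, and $r_i\le r_j$ because the $t_j$ are nondecreasing. This proves the assertion under (b).

Under (a), every $\mathcal E_i$ contains the event
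$$\mathcal E=\{|Z(u)|<t_l\text{ for all }l\text{ and all }u\in U_l\}.$$
Šidák's inequality [22] states that $P(\bigcap_m\{|\xi_m|<c_m\})\ge\prod_mP(|\xi_m|<c_m)$ for finitely many centered jointly Gaussian variables. Passing to the limit if there are infinitely many, we obtain
$$P(\mathcal E)\ge\prod_l\{2\Phi(t_l)-1\}^{h_l}\ge1-\alpha.$$
Since $F_j=G_j$ in this case, the proof is complete. ∎

**Proof of Corollaries 1 and 2.** If $G-G$ is star-shaped about $0$, then scaling a difference by $1/c$ shows that
$$\omega(c\varepsilon,G)\le c\,\omega(\varepsilon,G)\qquad\text{for }c\ge1. \tag{12}$$

For Corollary 1, we have $h(F_i,F_j)\le1$, so (b) holds with $t_j=z_{\alpha/2k}$. If the sets intersect pairwise, each $F_i-F_l$ is convex and contains $0$. Then (12) applies to $G_j$.

For Corollary 2, take $t_j=z_{\alpha/\{2j(j+1)h_j\}}$. The product in (a) is at least $1-\sum_j\alpha/\{j(j+1)\}\ge1-\alpha$. The inequality $\bar\Phi(x)<\frac12e^{-x^2/2}$ for $x>0$ gives $t_j<s_j$, which proves (2).

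Applying (4) with $nz_\alpha^2/s_j^2$ in place of $n$ and $\varepsilon=2t_j/\sqrt n$ gives the second assertion. The last one follows from (12) with $c=s_j/z_\alpha$, together with (4). ∎

**Proof of Theorem 3.** Fix $0<\eta<\min\{1/10,\,1/(4mC)\}$. Since $h(S)\ge m$, there are $y_1,\dots,y_m\in S$ such that every convex combination of them lying in $S$ has a weight greater than $1-\eta$. Put $\mu=\sqrt{\log m/n}$ and
$$K=\Big\{\Big(\mu\lambda,\sum_l\lambda_ly_l\Big):\ \lambda_l\ge0,\ \sum_l\lambda_l=1\Big\},\qquad Tf=\mu^{-1}\sum_l l\,f_l.$$
Then $G$ contains $\mu e_1,\dots,\mu e_m$. For every $f\in G$ there is an $l$ with $\|f-\mu e_l\|\le2\eta\mu$ and $|Tf-l|\le m\eta$. Points associated with different values of $l$ are at distance at least $(\sqrt2-4\eta)\mu>\mu$. Hence $\omega(\mu,G)\le2m\eta<1/(2C)$.

If $r(G,\alpha)<1/2$, each point $\mu e_l$ can be identified with probability at least $1-\alpha$. Under the uniform prior on these points, the best rule selects the largest observed coordinate. Its success probability is
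$$P\Big(\xi_1+\sqrt{\log m}>\max_{2\le l\le m}\xi_l\Big),$$
with independent standard normal $\xi_l$. This tends to zero, because the maximum divided by $\sqrt{2\log m}$ tends to one in probability. So $r(G,\alpha)\ge1/2$ for $m\ge m_0(\alpha)$. ∎

**Proof of Theorem 4.** Since $2N\bar\Phi(\sqrt{2\log N})\to0$, we have $t(N,\alpha)\le\sqrt{2\log N}$ for large $N$. The upper bound follows from Theorem 1(i) and (8).

For the lower bound, take $g^0,g^1\in F$ with
$$\|g^1-g^0\|\le2(1-\delta)\sqrt{2\log N/n}.$$
Let $P^b$ be the law of one channel carrying $g^b$. Then
$$\int\min(dP^0,dP^1)\ge q:=2\bar\Phi\big((1-\delta)\sqrt{2\log N}\big),$$
and $Nq\to\infty$. Hence $P^b=q\nu+(1-q)\nu^b$ for some probability measures $\nu,\nu^0,\nu^1$.

For $b=0,1$, define a prior $\pi_b$ on $\mathcal C_N(F)$ as follows. Set $g=g^b$. Draw labels $(b_1,\dots,b_N)$ uniformly among the binary strings with $s+b$ ones, and put $g_l=g^{b_l}$.

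Under either prior, the data can be generated in two stages. First erase each label independently with probability $q$. Then draw channel $l$ from $\nu$ if its label was erased, and from $\nu^{b_l}$ otherwise. The total variation distance between the two laws of the data is therefore at most that between the two laws of the partly erased string.

Under $\pi_0$, the numbers $W_0$ and $W_1$ of erased zeros and ones have the distributions $\mathrm{Bin}(s+1,q)$ and $\mathrm{Bin}(s,q)$. Since $\binom Ns=\binom N{s+1}$, the likelihood ratio of the partly erased string is
$$\Lambda=\binom{W_0+W_1}{W_1+1}\Big/\binom{W_0+W_1}{W_1}=\frac{W_0}{W_1+1}.$$
As $sq\to\infty$, we have $\Lambda\to1$ in probability. The total variation distance $E(1-\Lambda)_+$ thus tends to zero, and it depends only on $N$ and $\delta$.

Once this distance is below $1-2\alpha$, no test between the two priors has both errors at most $\alpha$. Consequently
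$$r(\mathcal C_N(F),\alpha)\ge\tfrac12|T_0g^1-T_0g^0|.$$
Take the supremum over $g^0$ and $g^1$, and apply (12) to $F$ with $c=1/(1-\delta)$. ∎

## References

[1] G. Averkov, On maximal S-free sets and the Helly number for the family of S-convex sets, SIAM J. Discrete Math. 27 (2013).

[2] M. Baes, T. Oertel, R. Weismantel, Duality for mixed-integer convex minimization, Math. Program. 158 (2016).

[3] Y. Bai, Z. Huang, H. Lam, D. Zhao, Rare-event simulation for neural network and random forest predictors, ACM Trans. Model. Comput. Simul. 32 (2022).

[4] A. Basu, M. Conforti, G. Cornuéjols, R. Weismantel, S. Weltge, Optimality certificates for convex minimization and Helly numbers, Oper. Res. Lett. 45 (2017).

[5] T.T. Cai, M.G. Low, Minimax estimation of linear functionals over nonconvex parameter spaces, Ann. Statist. 32 (2004).

[6] T.T. Cai, M.G. Low, On adaptive estimation of linear functionals, Ann. Statist. 33 (2005).

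[7] T.T. Cai, M.G. Low, Adaptation under probabilistic error for estimating linear functionals, J. Multivariate Anal. 97 (2006) 231–245.

[8] J.-P. Doignon, Convexity in cristallographical lattices, J. Geom. 3 (1973).

[9] D.L. Donoho, Statistical estimation and optimal recovery, Ann. Statist. 22 (1994).

[10] D.L. Donoho, R.C. Liu, Geometrizing rates of convergence III, Ann. Statist. 19 (1991).

[11] P. Erdős, G. Szekeres, A combinatorial problem in geometry, Compositio Math. 2 (1935).

[12] A. Goldenshluger, A. Juditsky, A. Nemirovski, Hypothesis testing by convex optimization, Electron. J. Stat. 9 (2015).

[13] A. Goldenshluger, A. Nemirovski, On spatially adaptive estimation of nonparametric regression, Math. Methods Statist. 6 (1997).

[14] A.J. Hoffman, Binding constraints and Helly numbers, Ann. New York Acad. Sci. 319 (1979).

[15] A. Juditsky, A. Nemirovski, Nonparametric estimation by convex programming, Ann. Statist. 37 (2009).

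[16] A. Juditsky, A. Nemirovski, Near-optimal recovery of linear and N-convex functions on unions of convex sets, arXiv:1804.00355.

[17] A. Juditsky, A. Nemirovski, On polyhedral estimation of signals via indirect observations, Electron. J. Stat. 14 (2020).

[18] A. Juditsky, A. Nemirovski, Aggregating estimates by convex optimization, arXiv:2107.07836.

[19] S. Kotekal, C. Gao, Optimal estimation of the null distribution in large-scale inference, arXiv:2401.06350.

[20] O.V. Lepski, On a problem of adaptive estimation in Gaussian white noise, Theory Probab. Appl. 35 (1990).

[21] M. Lubin, I. Zadik, J.P. Vielma, Regularity in mixed-integer convex representability, arXiv:1706.05135.

[22] Z. Šidák, Rectangular confidence regions for the means of multivariate normal distributions, J. Amer. Statist. Assoc. 62 (1967).
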